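# Block-Informed Bounds: Polynomial-Time Upper Bounds for POMDPs beyond Point Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast informed bound of Hauskrecht (2000) is an upper bound on the value of a partially observable Markov decision process (POMDP). It is computable in polynomial time however close the discount factor $\gamma$ is to one, but its precision cannot be controlled. Like its recent refinements, it interpolates between finitely many beliefs. We interpolate between blocks of $m$ beliefs instead. For every POMDP and every fixed $m$, we compute in polynomial time a bound at least as tight as the underlying interpolation. The fast informed bound in effect tells the controller the previous state at every step. Ours needs to disclose the position within a block at only a small fraction of the steps where that position changes. For $m=2$ we obtain a fully polynomial approximation scheme with no disclosure and no assumption on the dynamics. This applies to the partition bound that Hauskrecht left open, for every partition into pairs. Finally, the gain is exponential in the input length: on some problems, every point interpolation needs $\Omega((1-\gamma)^{-(m-1)/2})$ points to match our bound.

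## 1. Introduction

A decision-maker who has found a plan usually wants to know how much better any other plan could be. Simulation shows what the plan achieves, but a comparison with all other plans requires an upper bound. In a POMDP such bounds are hard to obtain, since the exact discounted problem is undecidable (Madani, Hanks, & Condon, 1999). The usual remedy is to give the controller enough extra information to make the problem easy.

Consider a machine that is monitored many times a second and wears out over years. A single reading says almost nothing, and good maintenance depends on accumulating evidence. If the controller is told the condition of the machine after a delay of a few readings, this difficulty disappears, and the bound says little about the original problem. A fine grid of beliefs preserves the difficulty, but the number of grid points grows with the number of readings.

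Hauskrecht (2000) proved that the fast informed bound is tighter than the MDP and QMDP bounds and is still computable in polynomial time. Krale, Koops, Junges, Simão, and Jansen (2025) tightened it further. We have two aims. The first is to construct bounds that improve on all of these, keep the polynomial running time, and have a precision parameter. The second is to show that no choice of polynomially many interpolation points can achieve the same.

## 2. POMDPs and Informed Bounds

### 2.1 Value Functions

A POMDP has finite sets of states $S$, actions $A$ and observations $\Theta$. We write $P_{ao}(s,s')=P(s',o\mid s,a)$, and $\rho_a\in[0,1]^S$ for the column of expected rewards. The discount factor is $\gamma\in(0,1)$, and $h=1/(1-\gamma)$ is the effective horizon. All data are rational and written in binary, so $h$ can be exponential in the input length.

We multiply all values by $1-\gamma$. They then lie in $[0,1]$, and errors are fractions of the possible range. Beliefs are row vectors, and $|x|$ is the sum of the entries of $x\ge0$. Functions of beliefs are extended to nonnegative vectors by $v(cx)=cv(x)$. The optimal value $v^*$ is the fixed point of

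$$(Hv)(b)=\max_a\Big\{(1-\gamma)\,b\rho_a+\gamma\sum_o v(bP_{ao})\Big\}.$$

The updated belief is $\tau(b,a,o)=bP_{ao}/|bP_{ao}|$. Throughout, $b$ denotes a given belief at which a bound is wanted.

### 2.2 Point Interpolation

Let $G$ be a finite set of beliefs. Let $z$ range over $b$ and the successors $\tau(g,a,o)$ of points $g\in G$, indexed by the triples $(g,a,o)$ with $P(o\mid g,a)>0$. For every $z$ and $a$, choose weights $\lambda_{z,a}\ge0$ with $\sum_g\lambda_{z,a}(g)\,g=z$. The equations

$$w(z)=\max_a\sum_g\lambda_{z,a}(g)\Big[(1-\gamma)\,g\rho_a+\gamma\sum_oP(o\mid g,a)\,w(\tau(g,a,o))\Big]\tag{1}$$

define a finite MDP, and $w(b)\ge v^*(b)$.

Taking the unit beliefs for $G$ gives the fast informed bound (FIB). Hauskrecht's Theorems 8 and 9 give its reduction to an MDP and the chain

$$v^*\le v_{FIB}\le v_{QMDP}\le v_{MDP}.\tag{2}$$

Krale et al. (2025) take for $G$ the belief $b$ and the beliefs one step away from a unit belief. Three choices of weights give their tighter informed bound (TIB) and its entropy-based and optimized versions (ETIB and OTIB). The regular grids of Lovejoy (1991) also have the form (1).

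### 2.3 Partitions of the State Space

For a partition $\mathcal S$ of $S$, Hauskrecht (2000, Section 4.2.3) proposed the update

$$(H_{\mathcal S}v)(b)=\max_a\Big\{(1-\gamma)\,b\rho_a+\gamma\sum_o\sum_{S'\in\mathcal S}v(b_{S'}P_{ao})\Big\},$$

where $b_{S'}$ is $b$ with the entries outside $S'$ set to zero. Its fixed point $v_{\mathcal S}$ lies between $v^*$ and $v_{FIB}$, and equals $v_{FIB}$ for the partition into singletons. He left the study of this update open. The reduction to a finite MDP fails already for pairs, because infinitely many beliefs can be reached within a pair.

### 2.4 Other Approaches

Grids reach any precision, at a cost that grows as a power of the horizon. For example, the finite-horizon algorithm of Asadi, Chatterjee, Lurie, and Saona (2025, Lemma 11) has a factor $T^{|S|}$ in its running time for $T$ steps.

Avrachenkov, Gamertsfelder, and Mourrain (2026) bound POMDP values by polynomials and prove convergence as the degree grows. Ganzfried (2027) tightens bounds for finite-horizon problems by comparing pairs of hidden types, and notes that his pairwise program interpolates at the midpoints of pairs. Undiscounted values are approximable when the hidden component is static (Bordais & Raskin, 2026), and reachability values are approximable when a known state stays known (Fijalkow, Ghosh, Kniazev, Pérez, & Vandenhove, 2026). None of these results gives a precision guarantee in time polynomial in $\log h$.

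## 3. Block-Informed Bounds

### 3.1 Block Schemes

**Definition 1** *(Block scheme). A block scheme $\mathcal B$ of width $m$ consists of:*

- *finitely many blocks $B$, each with an $m\times|S|$ matrix $G_B$ whose rows are beliefs;*
- *an initial block $B_0$ and a probability vector $x^0$ with $x^0G_{B_0}=b$;*
- *for each block $B$ and action $a$, a finite set $E(B,a)$ of signals. A signal $e$ has an observation $o_e$, a target block $B_e$ and a nonzero, nonnegative $m\times m$ matrix $M_e$.*

*For all $B$, $a$ and $o$ we require*

$$\sum_{e\in E(B,a):\ o_e=o}M_eG_{B_e}=G_BP_{ao}.\tag{3}$$

Equation 3 implies $\sum_{e\in E(B,a)}|xM_e|=|x|$. Put $r_{B,a}=G_B\rho_a$. The *block-informed update* acts on families $f=(f_B)$ of homogeneous functions on $\mathbb R_+^m$:

$$(H_{\mathcal B}f)_B(x)=\max_a\Big\{(1-\gamma)\,xr_{B,a}+\gamma\sum_{e\in E(B,a)}f_{B_e}(xM_e)\Big\}.$$

Let $f^*$ be its fixed point. The *block-informed bound* is $v_{\mathcal B}=f^*_{B_0}(x^0)$.

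A scheme also defines a *row MDP*. In row $i$ of block $B$, action $a$ earns $r_{B,a}(i)$ and, with probability $M_e(i,j)$, produces signal $e$ and leads to row $j$ of $B_e$. Let $v^{pt}_{\mathcal B}$ be the value of this MDP, averaged over $x^0$. Thus $v^{pt}_{\mathcal B}$ is the value when the row is visible, and $v_{\mathcal B}$ is the value when only the signals are.

We use three constructions. In each, a block with fewer than $m$ rows is padded with copies of a row that receive no probability.

**Grouped interpolation.** Divide the states $z$ of the MDP (1) into blocks of size at most $m$, in any way. Under action $a$, let $z$ move to $(g,a,o)$ with probability $\lambda_{z,a}(g)P(o\mid g,a)$. The signal consists of $o$ and the new block. Equation 3 holds because $\sum_g\lambda_{z,a}(g)\,gP_{ao}=zP_{ao}$. Here $v^{pt}_{\mathcal B}$ is the original bound $w(b)$.

**Partitions.** Apply the first construction to FIB, with blocks $\{b\}$ and $\{(s,a,o):s\in S'\}$ for $S'\in\mathcal S$. If $y=xG_B$, the nonzero vectors $xM_eG_{B_e}$ are exactly the nonzero vectors $y_{S'}P_{ao}$. Hence $f^*_B(x)=v_{\mathcal S}(xG_B)$, and $v_{\mathcal B}=v_{\mathcal S}(b)$.

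**Mixed observability.** Suppose a state consists of a hidden component with $m$ values and a visible component, which is known initially and determined by each observation. Take one block of unit beliefs for each visible value, and use the observations as signals. Then $v_{\mathcal B}=v^*(b)$.

### 3.2 Disclosing a Fraction of the Changes

Fix a permutation $\pi_e$ of $\{1,\dots,m\}$ for every signal. A transition from row $i$ to a row $j\ne\pi_e(i)$ is a *jump*. Let $M_e^J$ be $M_e$ with the entries $(i,\pi_e(i))$ set to zero. Let $J$ be the largest expected discounted number of jumps in the row MDP, starting from $x^0$.

For mixed observability with identity permutations, a jump is a change of the hidden component. For partitions, the permutations can be chosen so that, after the first step, a jump requires a change of state.

**Definition 2** *(Disclosure at rate $p$). Let $\vec f_B$ be the column of values of $f_B$ at the unit vectors. Let $f^p$ be the fixed point of*

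$$(H^p_{\mathcal B}f)_B(x)=\max_a\Big\{(1-\gamma)\,xr_{B,a}+\gamma\sum_e\Big[f_{B_e}\big(x(M_e-pM_e^J)\big)+p\,xM_e^J\vec f_{B_e}\Big]\Big\},$$

*and put $v^p_{\mathcal B}=(1-p)f^p_{B_0}(x^0)+p\,x^0\vec f^{\,p}_{B_0}$.*

In this problem the controller is told the row with probability $p$ at the start and after each jump, and never otherwise.

**Theorem 1** *For every block scheme, all permutations $\pi_e$ and every $p\in[0,1]$,*

$$v^*(b)\le v_{\mathcal B}\le v^p_{\mathcal B}\le v^{pt}_{\mathcal B}\qquad\text{and}\qquad v^p_{\mathcal B}\le v_{\mathcal B}+p(1+J).$$

All proofs are in the Appendix. These inequalities are elementary. The difficulty is computational, because both new bounds involve a continuum of beliefs.

### 3.3 Computing the Bound

The following theorem is our main result.

**Theorem 2** *Let $\mathcal B$ be a block scheme of width $m$ with $n$ blocks, encoded together with the POMDP in $L$ bits. Let $p,\epsilon\in\{1/2,1/3,\dots\}$. A deterministic algorithm with running time*

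$$L^{O(1)}\Big(\frac mp\log\frac{2h}{\epsilon}\Big)^{O(m)}$$

*computes a number $\widehat v$ with the following properties.*

*(a) $v^*(b)\le v_{\mathcal B}\le\widehat v\le v^{pt}_{\mathcal B}$.*

*(b) $\widehat v\le v^p_{\mathcal B}+\epsilon\le v_{\mathcal B}+p(1+J)+\epsilon$, for every choice of the permutations.*

*(c) If $m=2$, then $\widehat v\le v_{\mathcal B}+\epsilon+C\,n\,p\log(1/p)\log(2h/\epsilon)$, where $C$ is an absolute constant.*

Since $\log h=O(L)$, the running time is polynomial in $L$, $1/p$ and $\log(1/\epsilon)$ for fixed $m$. The algorithm does not need to know the permutations.

The algorithm solves a linear program for a piecewise polynomial function that satisfies the Bellman inequality. This is approximate linear programming (Schweitzer & Seidmann, 1985; de Farias & Van Roy, 2003). The error of each step is multiplied by $h$, so we must exhibit a near-optimal solution that polynomials represent with exponential accuracy.

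We obtain one by multiplying the coordinates of the belief by independent random factors and averaging. This smoothing commutes with Bayesian conditioning, so observations cause no error, however many there are. Jumps do cause an error, and disclosure at rate $p$ absorbs it. The general device of smoothing the value of a slightly more favorable problem is due to Krylov (2000).

Part (c) uses a further fact. With two rows, the error made in a step is proportional to how much the belief update forgets in that step. A potential argument then bounds the total error, even when there are exponentially many jumps.

For $m=2$ we can choose $1/p$ polynomial in $n$, $\log h$ and $1/\epsilon$. This strengthens Hauskrecht's Theorems 8 and 9 as follows.

**Corollary 1** *For every POMDP and every partition $\mathcal S$ into sets of size at most two, one can compute in time polynomial in the input length and $1/\epsilon$ a number $\widehat v$ with*

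$$v^*(b)\le v_{\mathcal S}(b)\le\widehat v\le v_{FIB}(b)\qquad\text{and}\qquad\widehat v\le v_{\mathcal S}(b)+\epsilon .$$

*The same holds with $v_{FIB}(b)$ replaced by any bound of the form (1) whose weights are part of the input, including TIB, ETIB and OTIB. In that case $v_{\mathcal S}(b)$ is replaced by $v_{\mathcal B}$, for any pairing of the states of (1).*

When the scheme is exact, we approximate the optimal value itself.

**Corollary 2** *Under mixed observability with $m$ hidden values, a number in $[v^*(b),v^*(b)+\epsilon]$ can be computed in time*

$$L^{O(1)}\Big(\frac{m(1+J)}{\epsilon}\log\frac{2h}{\epsilon}\Big)^{O(m)}.$$

*For $m=2$ the time is polynomial in $L$ and $1/\epsilon$, whatever the value of $J$.*

For the machine of the introduction, $J$ counts changes of condition, while the number of readings enters only through its logarithm.

### 3.4 Blocks versus Points

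One might hope to match these guarantees by choosing the points in (1) well. The next theorem rules this out. It also shows that each increase in width can save exponentially many blocks.

**Theorem 3** *Let $m\ge2$, and let $h\ge4$ be a perfect square. There is a POMDP with $m+2$ states, effective horizon $h$ and encoding length $\mathrm{poly}(m,\log h)$, together with a belief $b$, such that:*

*(a) $v^*(b)\le1-\frac3{4m}$, and a scheme of width $m$ with three blocks and $J=0$ has $v_{\mathcal B}=v^*(b)$;*

*(b) every scheme of width $k<m$ with $v_{\mathcal B}\le1-\frac1{2m}$ has at least $c_m\,h^{(m-k)/2}$ blocks, where $c_m>0$ depends only on $m$.*

A bound of the form (1) is a scheme of width one with at most $1+|G||A||\Theta|$ blocks. It therefore needs $\Omega(h^{(m-1)/2})$ points to come within $1/(4m)$ of $v^*(b)$, whatever its weights.

The case $m=2$ is a POMDP with four states. Our algorithm certifies $v^*(b)\le 5/8+\epsilon$ in time polynomial in $\log h$ and $1/\epsilon$. Every interpolation with $o(\sqrt h)$ points, and in particular FIB, TIB, ETIB and OTIB, stays above $3/4$ for large $h$.

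### 3.5 Summary of the Bounds

| Method | Cost in terms of $h$ | Precision guarantee |
|---|---|---|
| FIB; TIB, ETIB and OTIB with given weights | polynomial in $\log h$ | no precision parameter |
| Any point interpolation | $\Omega(h^{(m-1)/2})$ points in the worst case | error $1/(4m)$ with $m+2$ states |
| Blocks of fixed width $m$ | polynomial in $\log h$ | at most $v^p_{\mathcal B}+\epsilon$ |
| Blocks of width two | polynomial in $\log h$ | at most $v_{\mathcal B}+\epsilon$ |

Table 1: Upper bounds for discounted POMDPs. The block-informed bounds never exceed the interpolation from which they are built.

## 4. Conclusions

### 4.1 Contributions

We have extended the chain (2) below the fast informed bound, and below any given point interpolation, while keeping polynomial running time for every discount factor. For blocks of bounded size, the cost of a prescribed precision depends polynomially on the number of hidden changes and only polylogarithmically on the horizon. For pairs, the dependence on the number of changes disappears. Point interpolation cannot give these guarantees.

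### 4.2 Challenges and Future Directions

We have not obtained a fully polynomial approximation of $v_{\mathcal B}$ when $m\ge3$ and jumps are frequent. With three rows, a belief can forget one distinction quickly while it retains another, and our argument for part (c) does not apply. Parts (a) and (b) still hold in that case.

The algorithm uses the ellipsoid method and has not been tested experimentally. It returns a bound and does not construct a controller. The choice of good blocks also remains open.

## Appendix A. Theorems and proofs

All the updates below are isotone and are $\gamma$-contractions in the norm $\sup_{B,x}|f_B(x)|/|x|$. If $H'$ is such an update with fixed point $f'$, iteration shows that $f\le H'f$ implies $f\le f'$, and that $H'f\le f$ implies $f'\le f$. We refer to this as *comparison*.

Call $f$ *regular* if it is homogeneous, subadditive and nondecreasing, with $0\le f(x)\le|x|$. Regular functions are 1-Lipschitz in the $\ell_1$ norm. Value iteration from zero shows that $v^*$, $f^*$ and $f^p$ are regular. We omit block subscripts when they are clear.

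### A.1 Order of the Bounds

**Proof of Theorem 1** By (3) and subadditivity, $f_B(x)=v^*(xG_B)$ satisfies $f\le H_{\mathcal B}f$. Comparison gives

$$v^*(xG_B)\le f^*_B(x),\tag{4}$$

and hence $v^*(b)\le v_{\mathcal B}$.

Subadditivity also gives $f^*\le H^p_{\mathcal B}f^*$, so $f^*\le f^p$. Since $f^p(x^0)\le x^0\vec f^{\,p}$, we get $v_{\mathcal B}\le v^p_{\mathcal B}$.

Let $w_B$ be the column of values of the row MDP. The linear functions $f_B(x)=xw_B$ satisfy $H^p_{\mathcal B}f\le f$, so $v^p_{\mathcal B}\le v^{pt}_{\mathcal B}$.

Finally, let $j_B$ be the column of largest expected discounted jump counts. Then $J=x^0j_{B_0}$, and $j_B\ge\sum_{e\in E(B,a)}(M_e^J\mathbf 1+\gamma M_ej_{B_e})$ for every $a$. For $f_B(x)=f^*_B(x)+p\,xj_B$, the square bracket in Definition 2 is at most

$$f^*(xM_e)+p\,xM_e^J\mathbf 1+p\,xM_ej_{B_e}.$$

Thus $H^p_{\mathcal B}f\le f$, so $f^p\le f$ and $v^p_{\mathcal B}\le v_{\mathcal B}+p+pJ$. $\square$

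### A.2 Smoothing

Set

$$\zeta=\frac{\epsilon}{13h},\qquad\eta=\frac p{10},\qquad d=\Big\lceil\log_2\frac{4m}\zeta\Big\rceil,\qquad\Delta=m(2d+2).$$

We first keep beliefs away from the boundary. Define the matrix $U$ by $yU=(1-\zeta)y+\zeta|y|(\frac1m,\dots,\frac1m)$, and put $\widetilde M_e=M_eU$. Let $\widetilde H$ be $H_{\mathcal B}$ with these matrices, and let $\widetilde f$ be its fixed point. For every regular $f$,

$$|f(yU)-f(y)|\le\zeta|y|,\qquad\text{and consequently}\qquad|\widetilde f(x)-f^*(x)|\le\zeta h|x|.\tag{5}$$

The second inequality follows by applying the first to $f^*$ and using contraction.

Let $\phi(u)=c_d(1-u^2/\eta^2)^d$ be a probability density on $[-\eta,\eta]$. Since $1-t^2\ge1-|t|$ on $[-1,1]$, we have $c_d\le(d+1)/(2\eta)$. By symmetry, $w\,\phi(w-1)$ is also a probability density. Let $D_1,\dots,D_m$ be independent, with each $1/D_i$ having this density. Then

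$$\mathbb E D_i=1,\qquad1-p\le D_i\le1+p,\qquad D_j\ge(1-p)D_i.\tag{6}$$

Write $x\circ D$ for the coordinatewise product, and define $\bar f(x)=\mathbb E f(x\circ D)$. If $f$ is regular, so is $\bar f$.

**Lemma 1** *Let $f$ be continuous on the open orthant, with $0\le f(y)\le|y|$. For every vector $c>0$ there is a polynomial $Q$ of degree at most $\Delta$ such that $|Q(x)-\bar f(x)|\le\zeta|x|$ whenever $c\le x\le(1+\eta/10)c$.*

**Proof** The density of $y_i=x_iD_i$ is $\kappa_i(y_i)=x_i^2y_i^{-3}\phi(x_i/y_i-1)$. Define

$$\kappa_i'(y_i)=x_i^2y_i^{-3}\,c_d\big(1-(x_i/y_i-1)^2/\eta^2\big)^d\;\mathbf 1\{|c_i/y_i-1|\le\eta\}.$$

This is a polynomial of degree at most $2d+2$ in $x_i$. Hence $Q(x)=\int f(y)\prod_i\kappa_i'(y_i)\,dy$ is a polynomial of degree at most $\Delta$.

In the variable $w=x_i/y_i$, the two kernels differ only on two intervals of total length at most $\eta/5$. On these intervals $0.9\eta\le|w-1|\le1.11\eta$, so $|1-(w-1)^2/\eta^2|\le1/4$. Therefore

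$$\|\kappa_i-\kappa_i'\|_1\le\frac\eta5\cdot2c_d\,4^{-d}\le2^{-d}.$$

The product kernels differ by at most $(1+2^{-d})^m-1\le2m2^{-d}$ in $L^1$. On their supports $|y|\le2|x|$, so the error is at most $4m2^{-d}|x|\le\zeta|x|$. $\square$

### A.3 The Linear Program

Call a family $f$ *admissible* if it is continuous and homogeneous on the open orthant, $0\le f(x)\le|x|$, and $(\widetilde H\bar f)(x)\le\bar f(x)+\zeta|x|$. For example, $f(x)=|x|$ is admissible.

**Lemma 2** *Within the time stated in Theorem 2, one can compute a number $u\ge v_{\mathcal B}$ such that $u\le\bar f_{B_0}(x^0U)+11\zeta h$ for every admissible $f$.*

**Proof** Divide each interval $[2^{-k},2^{1-k}]$, for $1\le k\le\lceil\log_2(m/\zeta)\rceil$, into $10/\eta$ equal closed intervals. Call a product of $m$ such intervals a *box*. The boxes cover $x^0U$ and all normalized vectors $x\widetilde M_e$.

The unknowns are the coefficients of polynomials $F_{B,X}$ and $Z_{e,X}$ of degree at most $\Delta$, one for each block or signal and each box $X$. For all $x\in X$ with $|x|=1$, we impose

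$$F_{B,X}(x)\ge(1-\gamma)\,xr_{B,a}+\gamma\sum_{e\in E(B,a)}Z_{e,X}(x)\qquad\text{for every }a,\tag{7}$$

$$Z_{e,X}(x)\ge|x\widetilde M_e|\;F_{B_e,X'}\big(x\widetilde M_e/|x\widetilde M_e|\big)\qquad\text{for every box }X'\ni x\widetilde M_e/|x\widetilde M_e|.\tag{8}$$

We minimize $F_{B_0,X_0}(x^0U)$, where $X_0$ is a box containing $x^0U$. The output $u$ is the objective value of a feasible solution plus $2\zeta h$.

*Every feasible solution gives an upper bound.* On the cone over the covered part of the simplex, let $F_B(x)=|x|\min_XF_{B,X}(x/|x|)$, where $X$ ranges over the boxes containing $x/|x|$. Every $\widetilde M_e$ maps this cone into itself, and the constraints give $\widetilde HF\le F$. Hence $F\ge\widetilde f$ on the cone, and (5) gives $u\ge v_{\mathcal B}$.

*A good solution exists.* Let $f$ be admissible. Put $s=7\zeta h$, and let $\sigma$ be $\zeta$ divided by the total number of signals. For a box $X$ with lower corner $c$, apply Lemma 1 to $f_B$ at $c$ and to $f_{B_e}$ at $c\widetilde M_e$. Call the resulting polynomials $Q$ and $Q_e$. For $x\in X$ we have $c\widetilde M_e\le x\widetilde M_e\le(1+\eta/10)c\widetilde M_e$, so the lemma applies to $Q_e(x\widetilde M_e)$. Set

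$$F_{B,X}(x)=Q(x)+s,\qquad Z_{e,X}(x)=Q_e(x\widetilde M_e)+(s+2\zeta)|x\widetilde M_e|+\sigma.$$

Constraint (8) holds with slack at least $\sigma$. In (7), the left side is at least $\bar f(x)+s-\zeta$ and the right side is at most $\bar f(x)+\gamma s+5\zeta$. The slack is therefore at least $(1-\gamma)s-6\zeta=\zeta\ge\sigma$. The objective is at most $\bar f(x^0U)+s+\zeta$.

These polynomials are bounded by $O(m)$ on the set $c\le x\le(1+\eta/10)c$, whose sides have length at least $\eta\zeta/(20m)$. Lagrange interpolation bounds their coefficients by $2^{\mathrm{poly}(\Delta,\log(1/(\eta\zeta)))}$, independently of $f$.

Let $q$ be the number of unknowns. Each slack, and the objective, is affine in the unknowns with coefficients in $[-1,1]$. On the ball of radius $\sigma/(2q)$ around our solution, all slacks are thus at least $\sigma/2$, and the objective increases by at most $\sigma$.

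*Separation.* Fix rational values of the unknowns. After clearing denominators, the existence of a violation in one family (7) or (8) is an existential sentence in $m$ real variables, with $O(m)$ polynomials of degree at most $2\Delta$. Such a sentence can be decided in time $(m\Delta)^{O(m)}$ times a polynomial in the bit length (Renegar, 1992).

If a violation exists, halve the box repeatedly, cycling through the coordinates and keeping a half that contains a violation. The points $x$ indexing the family form a rational polytope. On it the slack has a Lipschitz constant of polynomial bit length, because $|x\widetilde M_e|\ge\frac{\zeta}{2m}\max_{i,j}\widetilde M_e(i,j)$. After polynomially many halvings, every point of the polytope in the remaining box has slack below $\sigma/2$. Linear programming finds a rational such point, and its constraint separates the current unknowns from the ball.

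*Optimization.* Run the central-cut ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) from a ball large enough for the coefficient bound above. At an infeasible center, use the cut just described. At a feasible center, record it and cut with the objective.

After polynomially many steps the ellipsoid has less volume than the small ball. Some point of that ball has then been removed, necessarily by an objective cut. So the best recorded objective is at most $\bar f(x^0U)+s+\zeta+\sigma\le\bar f(x^0U)+9\zeta h$. The numbers of boxes and of monomials are both $(\frac mp\log\frac{2h}\epsilon)^{O(m)}$, which gives the running time. $\square$

The algorithm of Theorem 2 solves the row MDP by linear programming and returns $\widehat v=\min\{u,v^{pt}_{\mathcal B}\}$. Part (a) follows from Lemma 2 and Theorem 1.

### A.4 Blocks of Arbitrary Width

**Proof of Theorem 2(b)** Let $f=f^p$. For a signal $e$, define $D^e$ by $D^e_{\pi_e(i)}=D_i$. It has the same distribution as $D$, and

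$$(xM_e)\circ D^e=(x\circ D)(M_e-pM_e^J)+y,\qquad y_j=\sum_ix_iM_e^J(i,j)\big(D^e_j-(1-p)D_i\big).$$

By (6), $y\ge0$ and $\mathbb Ey=p\,xM_e^J=p\,\mathbb E(x\circ D)M_e^J$. Subadditivity gives

$$\bar f(xM_e)\le\mathbb E\Big[f\big((x\circ D)(M_e-pM_e^J)\big)+p\,(x\circ D)M_e^J\vec f\,\Big].$$

Multiply by $\gamma$, sum over $e$, and add the reward, which is linear in $x$. This yields

$$(H_{\mathcal B}\bar f)(x)\le\mathbb E(H^p_{\mathcal B}f)(x\circ D)=\bar f(x).$$

By (5), $f$ is admissible.

In the same way, $x^0\circ D-(1-p)x^0$ is nonnegative with mean $px^0$, so $\bar f(x^0)\le v^p_{\mathcal B}$. Lemma 2 and (5) give $\widehat v\le v^p_{\mathcal B}+12\zeta h\le v^p_{\mathcal B}+\epsilon$. The remaining inequality is in Theorem 1. $\square$

### A.5 Blocks of Width Two

Describe a belief by its log-odds $t$, so that $x(t)=(e^t,1)/(1+e^t)$. For a signal $e$, let $P_e(t)=|x(t)\widetilde M_e|$, and let $\chi_e(t)$ be the log-odds of $x(t)\widetilde M_e$. Then $|\chi_e|\le\log(2/\zeta)$. Nonnegative matrices do not expand distances in log-odds (Birkhoff, 1957). We measure the local contraction by

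$$\theta_e(t)=1-|\chi_e'(t)|\in[0,1].$$

Suppose $\det\widetilde M_e\ge0$, and put $k_j=x_1\widetilde M_e(1,j)/(x\widetilde M_e)_j$ with $x=x(t)$. Then $\chi_e'=k_1-k_2\ge0$, so $\theta_e=(1-k_1)+k_2$. Since $k_j'=k_j(1-k_j)$, we have $|\theta_e'|\le\theta_e$, and therefore

$$\theta_e(t')\le\exp(|t-t'|)\,\theta_e(t).\tag{9}$$

Exchanging the columns of $\widetilde M_e$ shows that (9) also holds for a negative determinant.

In the *shifted problem*, the controller may move the log-odds by up to $p\,\theta_e(t)$ after each signal. Its value $v^\sharp$ is the fixed point of

$$v^\sharp_B(t)=\max_a\Big\{(1-\gamma)\,x(t)r_{B,a}+\gamma\sum_eP_e(t)\,v^\sharp_e(t)\Big\},\qquad v^\sharp_e(t)=\max_{|t'-\chi_e(t)|\le p\theta_e(t)}v^\sharp_{B_e}(t').$$

This update preserves continuity and the range $[0,1]$, so $v^\sharp$ has both properties. Put $f^\sharp(x)=|x|\,v^\sharp(\log(x_1/x_2))$.

**Lemma 3** *The family $f^\sharp$ is admissible.*

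**Proof** Let $\xi=\log(D_1/D_2)$. It lies in $[-\ell,\ell]$, where $\ell=\log\frac{1+\eta}{1-\eta}\le p/4\le1/8$. For $q\in[0,1]$, let $\mu_q$ be the law of $\xi$ when the distribution of $D$ is reweighted by $qD_1+(1-q)D_2$. Let $\Psi_q$ be its distribution function.

*A coupling.* Under the weight $D_2$, the variables $-\log D_1$ and $-\log D_2$ are independent, with densities $e^{2s}\phi(e^s-1)$ and $e^s\phi(e^s-1)$. Both are log-concave, because $\log(1+\eta-e^s)$ and $\log(e^s-1+\eta)$ are concave. Convolution preserves log-concavity (Prékopa, 1973). So $\mu_0$ has a continuous unimodal density $\psi$ that is positive on $(-\ell,\ell)$, and $\mu_1$ has density $e^\xi\psi(\xi)$.

Unimodality gives $\min\{\Psi_0,1-\Psi_0\}\le2\ell\psi$. Hence

$$|\Psi_1-\Psi_0|\le2\ell(e^\ell-1)\psi,\qquad\Psi_q'\ge e^{-\ell}\psi.$$

Since $\Psi_q=q\Psi_1+(1-q)\Psi_0$, implicit differentiation gives $|\partial_q\Psi_q^{-1}|\le2\ell e^\ell(e^\ell-1)\le\ell$. Coupling by quantiles therefore couples $\mu_q$ and $\mu_{q'}$ within distance $\ell|q-q'|$.

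*One signal.* Fix $x=x(t)$ and $e$. Smoothing commutes with exchanging the two coordinates, so we may assume $\det\widetilde M_e\ge0$. Put

$$q^+=(x\widetilde M_e)_1/P_e(t),\qquad q^-=q^+k_1+(1-q^+)k_2.$$

These are the probabilities, given $e$, that the new row and the old row are the first one. They satisfy $|q^+-q^-|\le\theta_e(t)$, and

$$\overline{f^\sharp}(x\widetilde M_e)=P_e(t)\int v^\sharp_{B_e}(\chi_e(t)+\xi)\,d\mu_{q^+}(\xi),$$

$$\mathbb E\big[\,|(x\circ D)\widetilde M_e|\;v^\sharp_e(t+\xi)\big]=P_e(t)\int v^\sharp_e(t+\xi)\,d\mu_{q^-}(\xi).$$

Couple $\xi^\pm\sim\mu_{q^\pm}$ within distance $\ell\theta_e(t)$. Using $\chi_e'=1-\theta_e$ and (9),

$$|\chi_e(t)+\xi^+-\chi_e(t+\xi^-)|\le\ell\theta_e(t)+\Big|\int_t^{t+\xi^-}\theta_e\Big|\le2\ell e^\ell\theta_e(t+\xi^-)\le p\,\theta_e(t+\xi^-).$$

So $\chi_e(t)+\xi^+$ is an allowed choice in the definition of $v^\sharp_e(t+\xi^-)$, and the first integral is at most the second. Multiplying by $\gamma$, summing over $e$ and adding the reward gives $\widetilde H\overline{f^\sharp}\le\overline{f^\sharp}$. $\square$

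It remains to show that shifts are worth little. Put $\widetilde v_B(t)=\widetilde f_B(x(t))$, and

$$\Lambda=2\log(1/p),\qquad\beta=p(\Lambda+4),\qquad T=\log(2/\zeta)+1,\qquad N=n\lceil80T+2\rceil.$$

**Lemma 4** *If $\beta(N+1)\le1/16$, then $v^\sharp_B(t)\le\widetilde v_B(t)+8\beta(N+1)$ for all $B$ and all $|t|\le T$.*

**Proof** The hypothesis implies $\beta\le1/20$ and $3p\le1/40$. Interpret discounting as termination. A step ends in a win with probability $(1-\gamma)x(t)r_{B,a}$, produces signal $e$ with probability $\gamma P_e(t)$, and otherwise ends in a loss. Values are then probabilities of winning.

Run an optimal deterministic stationary policy for the shifted problem, and divide the run into *epochs*. An epoch starts at some $(B,t_0)$ and visits log-odds $t_1,t_2,\dots$. It ends on termination, or as soon as the sum of the numbers $\theta_i=\theta_{e_i}(t_{i-1})$ reaches $\Lambda$. The shifts in an epoch total at most $p(\Lambda+1)$. Every epoch starts with $|t_0|\le T$.

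*Imitating an epoch without shifts.* Given $(B,t_0)$, the actions and the end of the epoch are determined by its outcomes $\omega=(e_1,\dots,e_I)$. Apply the same rules in the unshifted problem, starting from log-odds $s_0$ with $|s_0-t_0|\le\delta_0\le1/20$.

Along a common $\omega$, the distances $\delta_i=|s_i-t_i|$ for $i\ge1$ never exceed $\delta_0+p(\Lambda+1)\le1/10$. By (9),

$$\delta_i\le(1-\theta_i/2)\,\delta_{i-1}+p\theta_i,\qquad\text{that is,}\qquad\delta_i-2p\le(1-\theta_i/2)(\delta_{i-1}-2p).$$

If the epoch ends without termination, it follows that

$$\delta_I\le2p+\delta_0e^{-\Lambda/2}\le3p.\tag{10}$$

Next we compare the probabilities of $\omega$. The same sequences are possible in both problems. Let $\Pi_i(t)$ be the unshifted probability of $e_{i+1},\dots,e_I$ from log-odds $t$, under the actions prescribed along $\omega$. It is a nonnegative linear function of $x(t)$, so $\log\Pi_i$ is 1-Lipschitz. The unshifted probability of $\omega$ is $\Pi_0(s_0)$, and the shifted probability is

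$$\Pi_0(t_0)\prod_{i=1}^{I-1}\frac{\Pi_i(t_i)}{\Pi_i(\chi_{e_i}(t_{i-1}))}.$$

The ratio $R(\omega)$ of the former to the latter therefore satisfies

$$|\log R|\le\delta_0+p(\Lambda+1),\qquad\mathbb ER=1.\tag{11}$$

Here and below, expectations refer to the shifted problem.

*Two local minima.* Let $Y(B,t)=\min_{|s-t|\le3p}\widetilde v_B(s)$, and let $Y$ be 1 at a win and 0 at a loss. Let $W(B,t)$ be the minimum of $\widetilde v_B$ on $[\frac{k-1}{40},\frac{k+2}{40}]$, where $k=\lfloor40t\rfloor$. Then $W\le Y$. For $|t|\le T$, the function $W$ takes values in a set $\mathcal W\subset[0,1]$ of size at most $N$.

Write $Y,W$ for the values at the start of an epoch, and $Y'$ for the value of $Y$ at its end. Conditionally on the start, put

$$\mathsf G=Y-\mathbb EY',\qquad\mathsf V=\mathbb E|Y'-Y|.$$

The optimality of $\widetilde v$ and (10) give

$$\widetilde v_B(s_0)\ge\mathbb E[RY']=\mathbb EY'+\mathbb E[(R-1)(Y'-Y)].$$

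Apply this with (11), first at the minimizer defining $Y$, where $\delta_0=3p$, and then at the minimizer defining $W$, where $\delta_0=1/20$. Since $e^\beta-1\le2\beta$ and $e^{1/10}-1\le1/8$, we obtain

$$\mathsf G\ge-2\beta\,\mathsf V,\qquad Y-W\le\mathsf G+\mathsf V/8.\tag{12}$$

*Summing over epochs.* Let $\Phi(y)=\sum_{w\in\mathcal W}|y-w|\in[0,N]$. Potentials of this kind appear in Tanaka's formula for martingales and in the weight lemma of Braverman, Rao, Raz, and Yehudayoff (2014).

Over one epoch, the term $w=W$ increases in expectation by at least $\mathsf V-2(Y-W)$. By Jensen's inequality, each other term decreases in expectation by at most $|\mathsf G|$. Also, (12) gives $|\mathsf G|\le\mathsf G+4\beta\mathsf V$. Hence

$$\mathbb E\Phi(Y')-\Phi(Y)\ge\tfrac34\mathsf V-(N+1)|\mathsf G|\ge\tfrac12\mathsf V-(N+1)\mathsf G.$$

The expected number of epochs is at most $h$, so we may sum over epochs and take expectations. The terms $\mathsf G$ telescope:

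$$\mathbb E\sum\mathsf G=Y(B,t)-v^\sharp_B(t)\le1.$$

It follows that $\mathbb E\sum\mathsf V\le4(N+1)$. The first inequality in (12) now gives $v^\sharp_B(t)-Y(B,t)\le8\beta(N+1)$. Since $Y\le\widetilde v$, the lemma follows. $\square$

**Proof of Theorem 2(c)** We have $\beta(N+1)=O\big(np\log(1/p)\log(2h/\epsilon)\big)$. If $\beta(N+1)>1/16$, the claim follows from $\widehat v\le1$ for large enough $C$.

Otherwise, put $y=x^0U$. The log-odds of $y\circ D$ lie in $[-T,T]$, and $y\circ D\le(1+p)y$. Lemma 4 and (5) give

$$\overline{f^\sharp}(y)\le\mathbb Ef^*(y\circ D)+\zeta h+8\beta(N+1)\le v_{\mathcal B}+p+2\zeta h+8\beta(N+1).$$

By Lemmas 2 and 3, $\widehat v\le v_{\mathcal B}+\epsilon+p+8\beta(N+1)$. $\square$

### A.6 Lower Bound for Smaller Widths

**Proof of Theorem 3** Let $K=\sqrt h$ and $\delta=1/(8m^2K)$. The POMDP has hidden states $1,\dots,m$ and two observable absorbing states, which pay 1 and 0 per step. The belief $b$ is uniform on the hidden states. In a hidden state $s$, the actions work as follows.

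- *Test* pays nothing, keeps the state, and produces $o\in\{1,\dots,m\}$ with probability $(1-\delta)/m+\delta\,\mathbf 1\{o=s\}$. Write $P_o$ for the corresponding diagonal matrix.
- *Exclude $i$* pays 1 and enters the paying state if $s\ne i$. Otherwise it pays 0 and enters the other absorbing state.

At a belief $y$ on the hidden states, the best exclusion has value $1-\min_iy_i$.

(a) A test with outcome $o$ changes $y$ by $\delta y_o(\mathbf e_o-y)/P(o\mid y)$, where $\mathbf e_o$ is a unit vector. Since $P(o\mid y)\ge1/(2m)$, the expected squared Euclidean length of the change is at most $4m\delta^2$.

Let $b_t$ be the belief after $t$ tests, and let $\mathcal T$ be independent of the tests, with $\Pr(\mathcal T\ge t)=\gamma^t$. A policy that makes its exclusion at time $t$ earns at most $\gamma^t(1-\min_ib_t(i))$. The process $b_t$ is a martingale, so $1-\min_ib_t(i)$ is a bounded nonnegative submartingale. By optional stopping,

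$$v^*(b)\le1-\mathbb E\min_ib_{\mathcal T}(i)\le1-\frac1m+\mathbb E\|b_{\mathcal T}-b\|_2\le1-\frac1m+2\delta\sqrt{mh}\le1-\frac3{4m}.$$

For the exact scheme, take the block of hidden unit beliefs and, for each absorbing state, a block of $m$ copies of it. All signal matrices can be taken diagonal, so $J=0$.

(b) We count supporting linear functions, as in the discrete Alexandrov maximum principle (Kuo & Trudinger, 1990). Let $\mathcal X$ be the set of pairs $(B,x)$ with $|x|=1$ and $xG_B$ supported on the hidden states. It is compact and contains $(B_0,x^0)$. By (3), it contains the normalized successors of its elements under the test action.

For $w\in[0,\frac1{4m}]^{m-1}\times\{0\}$, choose a *contact point* that minimizes $f^*_B(x)-xG_Bw$ over $\mathcal X$. Add the minimum value to every coordinate of $w$, and call the result $\alpha$. Then $f^*_B(x)\ge xG_B\alpha$ on $\mathcal X$, with equality at the contact point. If $y=xG_B$ is the belief at the contact point, (4) and minimality give

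$$1-\min_iy_i\le f^*_B(x)\le v_{\mathcal B}+\frac1{4m}\le1-\frac1{4m}.$$

Thus $y_i\ge1/(4m)$ for every $i$.

Divide the simplex of each block into $O_m(K^{k-1})$ pieces of $\ell_1$ diameter at most $r=\delta/(16m)$. Suppose $w$ and $w'$ have contact points in the same piece, with beliefs $y$ and $y'$, and put $u=\alpha'-\alpha$. Then $yu\le0\le y'u$ and $\|y-y'\|_1\le r$, so $|yu|\le r\|u\|_\infty$.

Use the test action at the first contact point, and bound each successor value from below by both $\alpha$ and $\alpha'$. By (3),

$$y\alpha\ge\gamma\Big[y\alpha+\sum_o(yP_ou)_+\Big].$$

As $y\alpha\le1$ and $\gamma\ge1/2$, the sum is at most $2/h$. On the other hand, $yP_ou=\frac{1-\delta}m\,yu+\delta y_ou_o$, so

$$\sum_o(yP_ou)_+=\frac12\sum_o|yP_ou|+\frac12\,yu\ge\frac\delta2\sum_oy_o|u_o|-|yu|\ge\frac\delta{16m}\|u\|_\infty.$$

Hence $\|u\|_\infty\le256m^3/K$. Since $w_m=w'_m=0$, we get $\|w-w'\|_\infty\le512m^3/K$.

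Each piece therefore accounts for a set of vectors $w$ of $(m-1)$-dimensional outer volume $O_m(K^{-(m-1)})$. Together these sets cover a cube of volume $(4m)^{-(m-1)}$. There must be $\Omega_m(K^{m-1})$ pieces, and hence $\Omega_m(K^{m-k})$ blocks. $\square$
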